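\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\def\Proof{\noindent{\bf Proof.}\quad}
\newcommand{\Prob}{{\rm Prob}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A permutation test for dendrograms without regularity conditions and its optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equality of two dendrograms is tested from sorting data on $M$ words. Kobayashi and Orita proved consistency of a permutation test for this problem under a continuity condition on the clustering algorithm. We modify their test and remove the condition. The new test has the correct asymptotic level uniformly over $M$ and over the whole null hypothesis, ties included. For the three standard linkage methods and nondegenerate covariances, it is consistent against every alternative that any valid test can detect. It also attains the minimax sample size. To detect two dendrograms at root mean square distance $\delta$, order $\delta^{-2}\log M$ examinees are necessary and sufficient with the group average or nearest neighbor method, and order $\delta^{-2}M^2\log M$ with the furthest neighbor method.
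\end{abstract}

\section{Introductory Remarks}

Hierarchical clustering summarizes a table of distances by a dendrogram. When the distances are estimated in two populations, one wants to know whether the two dendrograms differ by more than sampling error. This is a nonregular testing problem, because a small change in the distances can change the dendrogram abruptly. We study it in the setting of Kobayashi and Orita \cite{KO}.

\begin{example}[Sorting data]\rm
Two groups of $N$ examinees each divide the same $M$ words into piles. In each group, the distance between two words is the proportion of examinees who separate them. A clustering map $\tau$ turns these distances into a dendrogram. If $\mu_1,\mu_2$ are the population distances, the hypothesis of interest is
$$H_0:\ \tau(\mu_1)=\tau(\mu_2).$$
\end{example}

The main theorem of \cite{KO}, Theorem 4.1 there, concerns a permutation $p$-value $S_{\rm p}$ for fixed $M$. Its first part gives $S_{\rm p}\to0$ under two conditions. The map $\tau$ must be \emph{distinguishable} at $(\mu_1,\mu_2)$, meaning that small perturbations of the means keep the two dendrograms a positive distance apart. It must also be continuous at $(\mu_1+\mu_2)/2$. The second part places $S_{\rm p}$ between two generalized $\chi^2$ tails under further regularity conditions. The theorem does not treat the level or the number of examinees required. Our aim is to remove the regularity conditions and to settle both of these questions.

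In section \ref{sec:LW}, we recall the Lance--Williams method and prove two auxiliary lemmas. In section \ref{sec:test}, we define the modified test. It uses the permutations of \cite{KO}, but keeps the merges fixed while the data are permuted.

In section \ref{sec:theory}, we prove the main theorem. The level is controlled uniformly over $H_0$ and $M$, and distinguishability alone gives consistency. For the standard methods, no valid test can do with less. We also give two-sided exponential bounds on the $p$-value for every Lance--Williams method, and show that no local power is lost at tie-free points of the group average method. Examples show that a modification is needed, and that the lower $\chi^2$ bound stated in \cite{KO} fails in general.

In section \ref{sec:minimax}, we prove lower bounds for all tests, which show that our sample size is optimal up to absolute constants. In section \ref{sec:cost}, we discuss when it can be attained in polynomial time.

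Three lines of earlier work are close to ours. First, permutation tests for the equality of two parameters were developed by Chung and Romano \cite{CR} and Fogarty \cite{Fog}. They require asymptotically linear estimators, whereas a sample dendrogram need not even be consistent at a tie. Bugni, Canay and Kim \cite{BCK} obtain finite-sample validity for hypotheses defined by the existence of a coupling, while $H_0$ is a nonconvex restriction on two means.

Second, Kim, Balakrishnan and Wasserman \cite{KBW} proved minimax optimality of permutation tests for equality of distributions and for independence. Our null hypothesis is larger than equality of distributions, and this changes the optimal rate.

Third, the stability of linkage methods was studied by Carlsson and M\'emoli \cite{CM} and Mart\'{\i}nez-P\'erez \cite{MP}. We use deterministic estimates of this kind only as tools. Our contribution is the statistical theory in sections \ref{sec:theory}--\ref{sec:cost}.

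\section{Computing dendrograms by the Lance--Williams method}
\label{sec:LW}

Vectors are indexed by the $m=M(M-1)/2$ pairs of words. We write $\|z\|_\infty=\max_e|z_e|$ and $\|z\|=(m^{-1}\sum_ez_e^2)^{1/2}$. The latter is a rescaled Frobenius norm. Inequalities between vectors, and addition of a constant, are entrywise. A vector $U$ is an \emph{ultrametric} if $U_{xz}\le\max(U_{xy},U_{yz})$ for distinct $x,y,z$. A dendrogram is identified with its ultrametric of merge heights.

The Lance--Williams method \cite{LW} starts from singletons with distances $D$. It repeatedly merges two clusters $I,J$ of smallest distance $d(I,J)$, called the height of the merge, and sets
$$d(I\cup J,K)=a_Id(I,K)+a_Jd(J,K)+b\,d(I,J)+c\,|d(I,K)-d(J,K)|.$$
The coefficients depend only on cluster sizes. The output $T_{xy}$ is the height of the merge that joins $x$ and $y$. A \emph{run} is an execution with any choices at ties. The map $\tau$ uses an arbitrary fixed rule for these choices.

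We call the nearest neighbor, group average and furthest neighbor methods \emph{standard}. For them, $d(I,J)$ is the minimum, mean and maximum of $D$ on $I\times J$, and we put
$$\kappa=1,\qquad\kappa=\sqrt5,\qquad\kappa=2M,$$
respectively. Their heights are nondecreasing along a run. Let $\Pi_h$ be the partition after all merges of height at most $h$. Distinct blocks of $\Pi_h$ satisfy $d(I,J)>h$.

We claim no novelty for the next lemma. The nearest neighbor case is classical \cite{CM}. Continuity at ultrametrics for the other methods, and the argument for the furthest neighbor, appear in \cite{MP}. For part (2), see also \cite{GM}.

\begin{lemma}\label{lem:stab}
Let $U$ be an ultrametric and $\|D-U\|_\infty\le\epsilon$. Let $T$ be the output of a run of a standard method on $D$.

(1) We have $\|T-U\|\le\kappa\epsilon$.

(2) We have $\|T-U\|_\infty\le\epsilon$ for the nearest neighbor method. This also holds for the other two methods if distinct values of $U$ differ by more than $2\epsilon$.
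\end{lemma}

\Proof
Put $V=U-\epsilon$, so that $V\le D\le V+2\epsilon$. Two words in one block of $\Pi_h$ are linked by a chain of pairs with $D_e\le h$. Hence $V\le h$ inside every block, that is, $V\le T$.

Let $E_h=\{e:V_e\le h<T_e\}$. If $E_h$ meets $I\times J$ for blocks $I\ne J$ of $\Pi_h$, the ultrametric inequality gives $V\le h$ on all of $I\times J$. Thus $E_h$ is a disjoint union of such rectangles, and each has $d(I,J)>h$.

For the nearest neighbor method $T\le D$, which proves both claims. Under the gap condition in (2), suppose that $T_e>h:=U_e+\epsilon$. On the rectangle containing $e$ we have $U\le U_e+2\epsilon$, hence $U\le U_e$ and $D\le h$. This contradicts $d(I,J)>h$ and proves (2).

For the furthest neighbor method, if $E_h\ne\emptyset$, the next merge has height in $(h,h+2\epsilon]$. There are $M-1$ merges, so $T-V\le2(M-1)\epsilon$, which gives (1).

For the group average method, put $a=D-V$ and $g=T-V$. Then
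$$0\le\int\sum_{e\in E_h}(D_e-h)\,dh=\sum_e(a_eg_e-g_e^2/2).$$
So $\|g\|^2\le4\epsilon\bar g$, where a bar denotes the mean entry. Averaging preserves the sum of the entries, so $\bar g=\bar a\le2\epsilon$. Therefore $\|T-U\|^2=\|g\|^2-2\epsilon\bar g+\epsilon^2\le5\epsilon^2$.\qed

Taking $\epsilon=0$ shows that the standard methods fix ultrametrics. The proof also shows that the nearest neighbor output is the largest ultrametric below $D$, so it is continuous in $D$. For the other two methods, a small perturbation can force any given outcome of the ties.

\begin{lemma}\label{lem:tie}
Let $T$ be the output of a run of the group average or furthest neighbor method on $D$. For $0<t\le1$, every run on $D'=(1-t)D+tT$ has output $T$.
\end{lemma}

\Proof
We use induction on the values $h$ of $T$. Suppose that the run on $D'$ has reached the partition $\Pi$ formed by the original merges of height less than $h$. For distinct $I,J\in\Pi$, the vector $T$ has a constant value $T_{IJ}\ge h$ on $I\times J$. Moreover,
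$$d_D(I,J)\ge h,\qquad d_{D'}(I,J)=(1-t)d_D(I,J)+tT_{IJ}.$$
If $T_{IJ}>h$, then $d_{D'}(I,J)>h$. If $T_{IJ}=h$, then $h$ is the maximum, or a positively weighted mean, of numbers that are at least $h$ and include $d_D(I,J)$. Hence $d_D(I,J)=d_{D'}(I,J)=h$. The run on $D'$ therefore passes from $\Pi$ to $\Pi_h$ by merges of height $h$.\qed

\section{Permutation test for dendrograms with fixed merges}
\label{sec:test}

A sorting is recorded as $X\in\{0,1\}^m$, with $X_e=1$ if the pair $e$ is separated. For $k=1,2$, let $X_k^{(1)},\dots,X_k^{(N)}$ be i.i.d.\ with law $P_k$, mean $\mu_k$ and covariance $\Sigma_k$, and let $D_k$ be their average. The groups are independent and $N$ is even. Both $D_k$ and $\mu_k$ belong to the set $\mathcal D$ of pseudometrics with entries in $[0,1]$. We allow any bounded map $\tau:\mathcal D\to\mathbb R^m$. The \emph{size} of a test is the supremum of its rejection probability over all $(P_1,P_2)$ satisfying $H_0$.

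Let $\sigma$ be uniform on the vectors in $\{\pm1\}^N$ with sum zero. Exchanging $X_1^{(i)}$ and $X_2^{(i)}$ whenever $\sigma_i=-1$ gives group averages $D_\sigma$ and $D_{\bar\sigma}$. The $p$-value analyzed in \cite[section 4]{KO} is
$$S_{\rm p}=P_\sigma\bigl(\|\tau(D_\sigma)-\tau(D_{\bar\sigma})\|>\|\tau(D_1)-\tau(D_2)\|\bigr).$$
It clusters the mixed groups, and so depends on the behavior of $\tau$ near $(\mu_1+\mu_2)/2$. We avoid this step as follows.

Choose affine maps $F_\nu$ for $\nu\in\mathcal D$, and a constant $L>0$, such that
\begin{equation}\label{eq:F}
F_\nu(\nu)=\tau(\nu),\qquad\|F_\nu(x)-F_{\nu'}(x')\|_\infty\le L
\end{equation}
for all $\nu,\nu'\in\mathcal D$ and $x,x'\in[0,1]^m$. Constant maps show that such a choice always exists. Every vector of sup norm at most one is a difference of two points of $[0,1]^m$, so each $F_\nu$ is $L$-Lipschitz in the sup norm.

For a Lance--Williams method, we always let $F_\nu$ repeat the merges made on $\nu$, with the same signs inside the absolute values. Then $F_\nu$ is one of finitely many matrices. For a standard method its rows are probability vectors, and we take $L=1$.

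For $\nu_1,\nu_2\in\mathcal D$, put $Y_i=F_{\nu_1}(X_1^{(i)})-F_{\nu_2}(X_2^{(i)})$ and
$$p(\nu_1,\nu_2)=P_\sigma\Bigl(\Bigl\|\frac1N\sum_i\sigma_iY_i\Bigr\|+LN^{-5/8}\ge\Bigl\|\frac1N\sum_iY_i\Bigr\|\Bigr).$$
For $0<\beta\le1/2$, let $\eta=\{\log(4m/\beta)/(2N)\}^{1/2}$. Our $p$-value is
\begin{equation}\label{eq:S}
S^*=\max\{p(\nu_1,\nu_2):\ \nu_k\in\mathcal D,\ \|\nu_k-D_k\|_\infty\le\eta,\ k=1,2\}.
\end{equation}
Maximization over a confidence set is due to Berger and Boos \cite{BB}. Adding a small margin to obtain uniformity is also a known device \cite{AS}. By Hoeffding's inequality, the event
$$\Omega=\{\|D_k-\mu_k\|_\infty<\eta\ \mbox{ for }k=1,2\}$$
has probability at least $1-4me^{-2N\eta^2}=1-\beta$.

\section{Validity, consistency and efficiency of the test}
\label{sec:theory}

For $r>0$, define
$$\Delta(r)=\inf\{\|\tau(\nu_1)-\tau(\nu_2)\|:\ \nu_k\in\mathcal D,\ \|\nu_k-\mu_k\|_\infty\le r,\ k=1,2\}.$$
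The map $\tau$ is $(\mu_1,\mu_2)$-distinguishable in the sense of \cite{KO} exactly when $\Delta(r)>0$ for some $r>0$.

For a Lance--Williams method, call a matrix \emph{active} at $\mu$ if every neighborhood of $\mu$ contains a $\nu\in\mathcal D$ for which $F_\nu$ is that matrix. Put $\phi(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$. For $\epsilon\ge0$, let
$$R(\epsilon)=\min\bigl\{E\phi(u(Y)):\ Eu(Y)=0,\ \|E[u(Y)Y]\|\ge\|EY\|+\epsilon\bigr\}.$$
Here $Y=A_1X_1^{(1)}-A_2X_2^{(1)}$, and the minimum is over all $A_k$ active at $\mu_k$ and all functions $u$ with values in $[-1,1]$. We set $\min\emptyset=\infty$ and $e^{-\infty}=0$. In statements about $N\to\infty$, we fix $M$ and take $\beta=1/N$.

\begin{theorem}\label{thm:main}
(1) There is an absolute constant $C$ such that, for all $M,N,\alpha,\beta$ and all $(P_1,P_2)$ satisfying $H_0$,
$$\Prob(S^*\le\alpha)\le\alpha+\beta+CN^{-1/8}.$$

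(2) For all $(P_1,P_2)$, with probability at least $1-\beta$,
$$S^*\le2\exp\Bigl\{-\frac N4\bigl(\Delta(2\eta)/L-3\eta\bigr)_+^2\Bigr\}.$$
If $\tau$ is $(\mu_1,\mu_2)$-distinguishable, then $S^*\to0$ almost surely.

(3) For every Lance--Williams method, all $(P_1,P_2)$ and all $\epsilon>0$,
$$\lim_{N\to\infty}\Prob\bigl(e^{-N(R(\epsilon)+\epsilon)}\le S^*\le e^{-N(R(0)-\epsilon)}\bigr)=1.$$

(4) For the group average method, suppose that $H_0$ holds, that $\Sigma_1,\Sigma_2$ are nondegenerate, and that the runs on $\mu_1,\mu_2$ have no ties. Then $S^*$ is asymptotically uniform on $[0,1]$. Moreover, $S^*-S_{\rm p}\to0$ in probability, both under $(P_1,P_2)$ and under all contiguous alternatives.
\end{theorem}

Part (1) does not follow from exchangeability, since $H_0$ allows $P_1\ne P_2$. Balanced permutations need not be exact even when $P_1=P_2$ \cite{SKO}. We use the following lemma instead, and prove it after the theorem.

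\begin{lemma}\label{lem:sign}
Let $Y_1,\dots,Y_N$ be i.i.d.\ centered vectors in a Euclidean space of any dimension, with $\|Y_i\|\le1$. Put $W=N^{-1/2}\sum_iY_i$, $W_\sigma=N^{-1/2}\sum_i\sigma_iY_i$ and $p=P_\sigma(\|W_\sigma\|+N^{-1/8}\ge\|W\|)$. Then $\Prob(p\le\alpha)\le\alpha+CN^{-1/8}$ for an absolute constant $C$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:main}.}\quad
We begin with (1). On $\Omega$ we have $S^*\ge p(\mu_1,\mu_2)$. The vectors $Y_i$ defining $p(\mu_1,\mu_2)$ are i.i.d. By (\ref{eq:F}), their mean is $\tau(\mu_1)-\tau(\mu_2)=0$ and their norm is at most $L$. Lemma \ref{lem:sign}, applied to $Y_i/L$, gives (1).

For (2) we use Pinelis's inequality \cite[Theorem 3.5]{Pin}: independent centered vectors $Z_j$ in a Hilbert space, with $\|Z_j\|\le c_j$, satisfy
$$\Prob\Bigl(\Bigl\|\sum_jZ_j\Bigr\|\ge t\Bigr)\le2\exp\Bigl(-t^2\Big/\Bigl(2\sum_jc_j^2\Bigr)\Bigr).$$
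Generate $\sigma$ by pairing the indices uniformly at random and giving opposite random signs to the two members of each pair. Given the pairing and the data, $\sum_i\sigma_iY_i$ is a sum of $N/2$ independent centered vectors of norm at most $2L$. With $\bar Y=N^{-1}\sum_iY_i$, this gives
\begin{equation}\label{eq:tail}
p(\nu_1,\nu_2)\le2\exp\Bigl\{-\frac N4\bigl(\|\bar Y\|/L-N^{-5/8}\bigr)_+^2\Bigr\}.
\end{equation}
For every pair in (\ref{eq:S}),
$$\|\bar Y\|=\|F_{\nu_1}(D_1)-F_{\nu_2}(D_2)\|\ge\|\tau(\nu_1)-\tau(\nu_2)\|-2L\eta.$$
On $\Omega$ the right side is at least $\Delta(2\eta)-2L\eta$. Since $N^{-5/8}\le\eta$, the bound in (2) follows. Now suppose that $\Delta(r)>0$. Almost surely $D_k\to\mu_k$, and $\eta\to0$. So eventually every pair in (\ref{eq:S}) has $\|\bar Y\|\ge\Delta(r)/2$, and (\ref{eq:tail}) gives $S^*\to0$.

Next we prove (3). There are finitely many matrices $F_\nu$, so all those used sufficiently near $\mu_k$ are active. On $\Omega$, the set of admissible $\nu_k$ contains a neighborhood of $\mu_k$ in $\mathcal D$ and lies within $2\eta$ of $\mu_k$. For large $N$, the matrices used in (\ref{eq:S}) are then exactly the active ones. It suffices to prove the bounds for one pair $(A_1,A_2)$, with the minimum in $R$ restricted to that pair.

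Let $y$ range over the finite support of $Y$, and let $n_y$ count the indices with $Y_i=y$. Almost surely $n_y/N\to\Prob(Y=y)$. Let $u_y$ be the mean of $\sigma_i$ over these indices. Then $\sum_yn_yu_y=0$ and $\sum_i\sigma_iY_i=\sum_yn_yu_yy$. There are polynomially many possible vectors $u$. By Stirling's formula, each has probability
$$\binom N{N/2}^{-1}\prod_y\binom{n_y}{n_y(1+u_y)/2}=\exp\Bigl\{-\sum_yn_y\phi(u_y)+O(\log N)\Bigr\},$$
uniformly in $u$. Any limit point of vectors $u$ counted in the $p$-value is feasible for $R(0)$. Compactness gives the upper bound. If nothing is feasible, the $p$-value is eventually zero.

For the lower bound, assume $R(\epsilon)<\infty$ and let $u$ attain it. The numbers $n_y(1+u_y)/2$ sum to $N/2+o(N)$. Change them by $o(N)$ into integers in $[0,n_y]$ with sum $N/2$. The corresponding vectors converge to $u$ and, because $\epsilon>0$, are eventually counted in the $p$-value. This proves (3).

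Finally we prove (4). In a run without ties the heights increase strictly, so the output determines the sequence of merges. Thus $\mu_1$ and $\mu_2$ have the same sequence. The inputs that follow it without ties are described by strict linear inequalities (cf.\ \cite{DS}). Hence $F_\nu$ equals one matrix $A$ near $\mu_1$, $\mu_2$ and their midpoint.

Put $Y_i=A(X_1^{(i)}-X_2^{(i)})$. Since $D_\sigma$ and $D_{\bar\sigma}$ converge in probability to the midpoint,
\begin{align*}
S^*&=P_\sigma(\|W_\sigma\|+N^{-1/8}\ge\|W\|)+o_P(1),\\
S_{\rm p}&=P_\sigma(\|W_\sigma\|>\|W\|)+o_P(1).
\end{align*}
The vector $W$ converges in law to $G\sim N(0,A(\Sigma_1+\Sigma_2)A^\top)$. For independent signs $\xi_i$, the Lindeberg theorem shows that the conditional law of $W_\xi$ has the same limit almost surely. By (\ref{eq:couple}) below, so does that of $W_\sigma$, in probability. The covariance of $G$ is nonzero, so $H_G(t)=\Prob(\|G\|\ge t)$ is continuous and the tail functions converge uniformly. Both $p$-values therefore equal $H_G(\|W\|)+o_P(1)$, which is asymptotically uniform. Convergence to zero in probability is preserved under contiguity.\qed

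\noindent{\bf Proof of Lemma \ref{lem:sign}.}\quad
We combine a coupling in the manner of H\'ajek \cite{Haj} with Lindeberg replacement and Gaussian interpolation (cf.\ \cite{CCK}). We work in orthonormal coordinates, and $C$ denotes absolute constants.

Take independent uniform signs $\xi_i$. Reverse $|\sum_i\xi_i|/2$ uniformly chosen signs of the majority type. By symmetry, the result has the law of $\sigma$. The reversed set is independent of the centered vectors $Y_i$. Hence $\Gamma=E(\|W_\sigma-W_\xi\|^2\mid Y_1,\dots,Y_N)$ satisfies
\begin{equation}\label{eq:couple}
E\Gamma\le\frac2NE\Bigl|\sum_i\xi_i\Bigr|\le2N^{-1/2}.
\end{equation}
Put $\Sigma=EY_1Y_1^\top$, $\hat\Sigma=N^{-1}\sum_iY_iY_i^\top$ and $\Lambda=|{\rm tr}(\hat\Sigma-\Sigma)|+\|\hat\Sigma-\Sigma\|_{\rm HS}$, where HS denotes the Hilbert--Schmidt norm. Each term has second moment at most $1/N$, so $E\Lambda\le2N^{-1/2}$.

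Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $s=N^{-1/8}/2$ and $f_t(x)=\psi((\|x\|-t)/s)$ for $t\ge0$. The derivatives of $f_t$ vanish for $\|x\|<s/2$. For $j\le3$, the $j$-th derivative of the norm is a multilinear form of norm at most $C\|x\|^{1-j}$. Thus $\|\nabla^3f_t\|\le Cs^{-3}$, and
$$\nabla^2f_t(x)=a(x)I+b(x)xx^\top/\|x\|^2,\qquad|a(x)|,|b(x)|\le Cs^{-2}.$$

Let $G_\Sigma$ be a centered Gaussian vector with covariance $\Sigma$. Replace the $Y_i$ one at a time by independent copies of $G_\Sigma$, which satisfy $E\|G_\Sigma\|^4\le3$. Taylor's formula gives
$$|Ef_t(W)-Ef_t(G_\Sigma)|\le Cs^{-3}N^{-1/2}.$$
Conditionally on the data, the same bound compares $W_\xi$ with $G_{\hat\Sigma}$. Along the segment from $\Sigma$ to $\hat\Sigma$, the Gaussian expectation of $f_t$ has derivative $\frac12E\,{\rm tr}\{\nabla^2f_t(G)(\hat\Sigma-\Sigma)\}$. By the form of the Hessian, this is at most $Cs^{-2}\Lambda$ in absolute value.

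Let $H(t)=\Prob(\|W\|\ge t)$. We have $1\{\|x\|\ge t+s\}\le f_t(x)\le1\{\|x\|\ge t\}$. The three comparisons, and Markov's inequality for $\|W_\sigma-W_\xi\|^2$, give
$$H(t+s)\le P_\sigma(\|W_\sigma\|\ge t-s)+Cs^{-3}N^{-1/2}+Cs^{-2}(\Lambda+\Gamma).$$
This holds simultaneously for all $t\ge0$, and trivially for $t<0$. Take $t=\|W\|-s$. Outside an event of probability at most $4N^{-1/8}$ we have $\Lambda+\Gamma\le N^{-3/8}$, and then $H(\|W\|)\le p+CN^{-1/8}$. Since $\Prob(H(\|W\|)\le z)\le z$ for every $z\ge0$, the lemma follows.\qed

To compare part (3) with \cite{KO}, note that $\phi(u)\ge u^2/2$. Let $\lambda$ be the largest variance of $\langle a,Y\rangle$ over unit vectors $a$. The Cauchy--Schwarz inequality gives
$$R(0)\ge\min_{A_1,A_2}\|A_1\mu_1-A_2\mu_2\|^2/(2\lambda)$$
when these variances are positive. Each term on the right is the exponent of a generalized $\chi^2$ tail with covariance $(A_1\Sigma_1A_1^\top+A_2\Sigma_2A_2^\top)/N$. So an upper bound of the type stated in \cite{KO} holds without continuity or local linearity.

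Under the nondegeneracy assumption made in \cite{KO}, the remaining condition for consistency cannot be weakened.

\begin{corollary}\label{cor:iff}
For a standard method and nondegenerate $\Sigma_1,\Sigma_2$, the following are equivalent:

(i) $\tau$ is $(\mu_1,\mu_2)$-distinguishable;

(ii) $S^*\to0$ almost surely;

(iii) for some $N$, some test has power at $(P_1,P_2)$ greater than its size.
\end{corollary}

\Proof
Parts (2) and (1) of Theorem \ref{thm:main} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Suppose that (i) fails. For the nearest neighbor method, continuity gives $H_0$, so (iii) fails.

For the other methods, choose $\nu_k^n\to\mu_k$ with $\|\tau(\nu_1^n)-\tau(\nu_2^n)\|\to0$. Pass to a subsequence on which both merge sequences are constant. Cluster distances are continuous in the input, so these sequences are runs on $\mu_1$ and $\mu_2$ with a common output $T$. For small $t>0$, the density
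$$1+t(T-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)$$
with respect to $P_k$ defines a law with mean $(1-t)\mu_k+tT$. By Lemma \ref{lem:tie}, these two laws satisfy $H_0$. They converge to $P_1,P_2$ in total variation as $t\to0$, so (iii) fails.\qed

We now show that Theorem \ref{thm:main} does not hold for $S_{\rm p}$. For $\mu\in[1-1/m,1]^m$, the \emph{one-pair law} joins only the pair $e$ with probability $1-\mu_e$, and otherwise separates all words. Its mean is $\mu$, and its covariance is nondegenerate in the interior of the cube. Runs of a standard method commute with increasing affine changes of the entries. Hence any two vectors can serve as means after a common change of this kind.

\begin{example}\rm
We use the group average method.

(a) \emph{The level can fail at a tie.} Let $M=3$ and $\mu_1=(0,0,2)$ in the coordinates $(12,23,13)$. Let $\mu_2=\tau(\mu_1)$, which by symmetry we may take to be $(0,1,1)$. Then $H_0$ holds. The midpoint has no tie, so the permuted statistic tends to zero. With probability tending to $1/2$, the pair $23$ is the smallest in $D_1$, and $\tau(D_1)$ is near $(1,0,1)$. Thus $\liminf\Prob(S_{\rm p}\le\alpha)\ge1/2$ for every $\alpha>0$.

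(b) \emph{Distinguishability does not give consistency.} Let $M=4$. In the coordinates $(12,23,34)$, let $\mu_1=(-0.1,0,0.1)$ and $\mu_2=(0.1,0,-0.1)$, with all other entries equal to $1$. Neither run has a tie. The outputs differ by $0.2$ in two entries and agree elsewhere. Near the midpoint, the output at $23$ is close to $0$ if that pair is merged first, and close to $3/4$ otherwise. The vectors $D_\sigma,D_{\bar\sigma}$ are independent and asymptotically nondegenerate normal. With a probability that has a positive limit, $23$ is merged first in exactly one of them. Since $(3/4)^2>2(0.2)^2$, we get $\liminf ES_{\rm p}>0$.

(c) \emph{The lower bound in \cite[Theorem 4.1(2)]{KO} can fail.} Let $M=2$, so that $\tau$ is the identity, and let $\mu_1=0.9$, $\mu_2=0.1$. With $Y_i=X_1^{(i)}-X_2^{(i)}\le1$,
$$|D_\sigma-D_{\bar\sigma}|=\Bigl|\frac1N\sum_i\sigma_i(1-Y_i)\Bigr|\le1-\bar Y\to0.2,$$
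while $|D_1-D_2|\to0.8$. So almost surely $S_{\rm p}=0$ for large $N$, whereas the stated $\chi^2$ lower bound is positive.
\end{example}

\section{Optimal sample size}
\label{sec:minimax}

We consider two classes of alternatives:
\begin{align*}
\mathcal A_\delta&=\{(P_1,P_2):\ \Delta(\delta)\ge\delta\},\\
\mathcal B_\delta&=\{(P_1,P_2):\ \mu_1,\mu_2\mbox{ are ultrametrics and }\|\mu_1-\mu_2\|\ge\delta\}.
\end{align*}
Every distinguishable alternative belongs to some $\mathcal A_\delta$. The class $\mathcal B_\delta$ describes populations that are themselves dendrograms, with no condition on shapes or edge lengths. In both cases the null hypothesis is all of $H_0$. Let $N^*(\cdot)$ be the least even $N$ for which some test has size at most $0.1$ and power at least $0.9$ throughout the class.

\begin{theorem}\label{thm:minimax}
Let $\tau$ be a standard method, $M\ge4$ and $0<\delta\le1/200$. Up to absolute constant factors, $N^*(\mathcal A_\delta)\asymp\delta^{-2}\log M$ and
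$$N^*(\mathcal B_\delta)\asymp
\begin{cases}
\delta^{-2}\log M&\mbox{(nearest neighbor, group average)},\\
\delta^{-2}M^2\log M&\mbox{(furthest neighbor)}.
\end{cases}$$
All these orders are attained by rejecting when $S^*\le1/30$, with $\beta=1/30$.
\end{theorem}

For the lower bounds, we perturb the means along a matching that the data cannot locate. Let $q=2^l$ be the largest power of two with $2q\le M$. Then $q\ge2$ and $M<4q\le q^3$, so $m<8q^2$ and $\log q\ge\frac13\log M$. Choose disjoint sets of words $K_1=\{y_u\}$ and $K_2=\{z_u\}$, both indexed by $u\in\mathbb F_2^l$. For $v\in\mathbb F_2^l$, let $\pi_v\in\{0,1\}^m$ be the indicator of the matching $\{\{y_u,z_{u+v}\}:u\in\mathbb F_2^l\}$. The next lemma applies the usual $\chi^2$ method for mixtures \cite{IS}. In its construction, shifting a whole matching is no easier to detect than shifting one entry.

\begin{lemma}\label{lem:hide}
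Let $U_1,U_2$ be ultrametrics with entries in $[1/4,3/4]$, and let $|t_1|,|t_2|\le t\le1/4$. Suppose that
$$\tau(U_1+t_1\pi_v)=\tau(U_2+t_2\pi_v)\quad\mbox{for every }v.$$
If $16Nt^2\le\log q$, there are laws $P_1,P_2$ with means $U_1,U_2$ against which the power of every test is at most its size plus $1/2$.
\end{lemma}

\Proof
An examinee of group $k$ tosses a fair coin. On tails, the examinee cuts the dendrogram $2U_k-1/2$ at a uniform height in $[0,1]$. On heads, the examinee draws uniform $a\in\mathbb F_2^l$ and $c\in\mathbb F_2$ and sorts the words by the signs
$$\zeta(y_u)=(-1)^{a\cdot u},\qquad\zeta(z_u)=(-1)^{a\cdot u+c},$$
with independent uniform signs for the remaining words. On heads, $X_{xy}=(1-\zeta(x)\zeta(y))/2$ has mean $1/2$. The resulting law $P_k$ thus has mean $U_k$.

Put $\chi_v=(-1)^{a\cdot v+c}$ on heads and $\chi_v=0$ on tails. On heads, $\zeta(x)\zeta(y)$ equals $\chi_v$ if $\{x,y\}$ is in the matching $\pi_v$, and is orthogonal to $\chi_v$ otherwise. Hence
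$$E\chi_v=0,\qquad E\chi_v\chi_{v'}=\tfrac121\{v=v'\},\qquad E\chi_vX=-\tfrac14\pi_v.$$
Reweight the examinee's random choices by the density $1-4t_k\chi_v$. The mean becomes $U_k+t_k\pi_v$, so $H_0$ holds for each $v$.

Consider the random choices of all $2N$ examinees. The uniform mixture over $v$ of their reweighted laws has $\chi^2$ divergence
$$q^{-1}\{(1+8t_1^2)^N(1+8t_2^2)^N-1\}\le q^{-1}e^{16Nt^2}\le1$$
from their original law. The total variation distance is therefore at most $1/2$. The observed sortings are functions of these choices, which proves the lemma.\qed

\noindent{\bf Proof of Theorem \ref{thm:minimax}.}\quad
We first prove the upper bounds. Let $N\ge C'\delta^{-2}\log M$ with $C'$ a large absolute constant. Then $CN^{-1/8}\le1/30$, $\eta\le\delta/6$ and $2e^{-N\delta^2/16}\le1/30$. By Theorem \ref{thm:main}(1) and (2), the size is at most $0.1$ and the power on $\mathcal A_\delta$ is at least $29/30$. On $\mathcal B_\delta$, Lemma \ref{lem:stab}(1) gives $\Delta(r)\ge\delta-2\kappa r$. Hence $\mathcal B_\delta\subset\mathcal A_{\delta/(3\kappa)}$, which gives the other upper bounds.

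For the lower bounds we use two constructions. In both, $U_1$ and $U_2$ equal $3/4$ on every pair not contained in $K_1\cup K_2$.

The first applies to all three methods. Put $\epsilon=9\delta$. Let $U_1$ be $1/2-\epsilon$ inside $K_1$ and inside $K_2$, and $1/2+\epsilon$ on $K_1\times K_2$. Let $U_2$ be a constant $w$ inside $K_1\cup K_2$. We take $w=1/2-\epsilon$, $1/2$ and $1/2+\epsilon$ for the nearest neighbor, group average and furthest neighbor methods, respectively. In each case
$$\|U_1-U_2\|^2\ge q^2\epsilon^2/m\ge9\delta^2.$$
By Lemma \ref{lem:stab}(2), $\Delta(\delta)\ge3\delta-2\delta$. So any laws with these means belong to $\mathcal A_\delta\cap\mathcal B_\delta$.

Choose $t_k$ so that the matched entries of $U_k+t_k\pi_v$ equal $1/2-2\epsilon$. Then $|t_k|\le27\delta\le1/4$. Both runs begin by merging the $q$ matched pairs. After that, any two of these pairs are at distance $w$ in both runs, so the outputs agree. Lemma \ref{lem:hide} shows that $N^*>\log q/(16\cdot27^2\delta^2)$ for both classes.

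The second construction is for the furthest neighbor method. It adapts a chain example of Mart\'{\i}nez-P\'erez \cite{MP}. Put $\epsilon=5\delta/q$ and $h_j=1/4+j\epsilon$, so that $h_{q+2}<3/4$. List $K_2$ as $z^1,\dots,z^q$. For distinct $y,y'\in K_1$ and $i<j$, set
$$U_1(y,y')=h_0,\qquad U_1(y,z^j)=h_j,\qquad U_1(z^i,z^j)=h_j.$$
Let $U_2$ equal $h_{q+2}$ on $K_1\times K_2$ and agree with $U_1$ elsewhere. Both are ultrametrics, and
$$\|U_1-U_2\|^2=\frac{q\epsilon^2}m\sum_{j=1}^q(q+2-j)^2\ge\frac{q^2\epsilon^2}{24}\ge\delta^2.$$

The run on $U_1+2\epsilon\pi_v$ first forms $K_1$. Every $z^j$ has a matched partner there, so $d(K_1,\{z^j\})=h_{j+2}$. When the cluster $\{z^1,\dots,z^j\}$ is present and $j<q$, its distance to $z^{j+1}$ is $h_{j+1}$, and every other distance is at least $h_{j+2}$. By induction the run forms $K_2$ and then joins it to $K_1$ at height $h_{q+2}$. Its output is $U_2=\tau(U_2)$ for every $v$. Lemma \ref{lem:hide} with $t_1=2\epsilon$ and $t_2=0$ gives $N^*(\mathcal B_\delta)>q^2\log q/(1600\delta^2)$.\qed

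For the smaller hypothesis $\mu_1=\mu_2$, order $\delta^{-2}$ examinees suffice on $\mathcal B_\delta$, because $E\|D_1-D_2-(\mu_1-\mu_2)\|^2\le1/(2N)$. The dependence on $M$ is thus the cost of testing the dendrograms rather than the distances.

\section{Computational cost}
\label{sec:cost}

If each confidence set in (\ref{eq:S}) uses a single matrix, then $S^*$ is one permutation $p$-value and no permuted sample has to be clustered. With many near ties, exponentially many matrices may occur. The next theorem shows that the optimal sample size can still be reached quickly on $\mathcal B_\delta$, but presumably not on $\mathcal A_\delta$.

\begin{theorem}\label{thm:cost}
(1) For a standard method, there is a test computable in time $O(NM^2)$ whose size is at most $\beta$ for every $N$. Its power on $\mathcal B_\delta$ is at least $1-\beta$ whenever $\delta>8\kappa\eta$.

(2) Let $\tau$ be the group average or furthest neighbor method. Suppose that a randomized test has size at most $0.1$ and power at least $0.9$ on $\mathcal A_\delta$, with sample size and running time polynomial in $M$ and $1/\delta$. Then ${\rm NP}\subseteq{\rm BPP}$.
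\end{theorem}

\Proof
For (1), let $V_k$ be the nearest neighbor dendrogram of $D_k$, obtained from a minimum spanning tree in time $O(M^2)$. Reject when
$$\|V_1-V_2\|>\kappa\bigl(2\eta+\|D_1-V_1\|_\infty+\|D_2-V_2\|_\infty\bigr).$$
On $\Omega$, Lemma \ref{lem:stab}(1) gives $\|\tau(\mu_k)-V_k\|\le\kappa(\eta+\|D_k-V_k\|_\infty)$, so a true $H_0$ is not rejected. For an alternative in $\mathcal B_\delta$, Lemma \ref{lem:stab}(2) gives $\|V_k-\mu_k\|_\infty\le\eta$ on $\Omega$. The left side is then at least $\delta-2\eta$ and the right side at most $6\kappa\eta$.

For (2), we reduce from 3-colorability. Given a graph with $n$ vertices and $g$ edges, take as words the vertices of three disjoint copies and three extra words, called anchors. On the three pairs of anchors, let $\omega_1$ equal $g+1$ for the group average method and $1$ for the furthest neighbor method. Let $\omega_2$ equal $1$ on these pairs and on the edges of the copies. All other entries are zero. Put
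$$b=1-1/m,\qquad\theta=1/(m(g+1)),\qquad\mu_k=b+\theta\omega_k,$$
and use the one-pair laws with these means. They can be sampled in polynomial time with negligible error.

Suppose the graph is 3-colorable. Shift a coloring cyclically on the three copies, and give each anchor its own color. Every color class then has $n+1$ words, and exactly $g$ edges join any two classes. On either $\mu_k$, some run forms the three classes at height $b$. Their mutual distances all have one value, which is the same for $k=1,2$. So the two runs have a common output $T$. By Lemma \ref{lem:tie}, the one-pair laws with means $(1-t)\mu_k+tT$ satisfy $H_0$. Letting $t\to0$ shows that the test rejects with probability at most $0.1$.

Suppose the graph is not 3-colorable. Put $r=\theta/(4M^2)$ and let $\|\nu_k-\mu_k\|_\infty\le r$. In a run on $\nu_k$, we have $d(I,J)\le b+r$ if $\omega_k$ vanishes on $I\times J$, and $d(I,J)\ge b+3r$ otherwise. So $\omega_k$ vanishes inside each block of $\Pi_{b+2r}$ and has a nonzero entry between any two blocks. There are exactly three blocks for $k=1$ and at least four for $k=2$. Some entry of $\tau(\nu_1)-\tau(\nu_2)$ therefore has absolute value at least $2r$. The laws belong to $\mathcal A_{r/M}$, and the test rejects with probability at least $0.9$. Since $M/r$ is polynomial in $M$, the test decides 3-colorability in randomized polynomial time.\qed

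\section{Concluding remarks}

Fixing the merges before permuting removes the condition at the midpoint from the theorem of \cite{KO}. Maximizing over the merges compatible with the data gives uniform control of the level. For the standard methods, the resulting test is consistent against the largest possible set of nondegenerate alternatives and needs the smallest possible order of sample size.

Kobayashi and Orita recommend the group average method because it is a projection and is locally linear. Theorem \ref{thm:minimax} adds a statistical reason to prefer it to the furthest neighbor method. In the worst case over dendrogram alternatives, the latter needs order $M^2$ times as many examinees, whatever test is used.

We have not optimized the constants or the exponent $1/8$. For samples as small as those in \cite{KO}, the radius $\eta$ is large and the test will be conservative. Theorem \ref{thm:main}(1)--(3) covers the centroid and Ward methods, but we have not determined their optimal sample sizes. The optimal sample size for alternatives separated in the geodesic distance also remains open.

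\end{document}
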